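# Hypothesis Transfer in Non-Stationary Bandits by Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a bandit learner can gain by reusing its earlier solutions when the environment changes and old situations return. There are $K$ arms, $T$ rounds and an arbitrary reward sequence fixed in advance. We give one algorithm whose expected regret is $\tilde O(\sqrt{M(S+K)T})$ against every sequence of arms with $S$ segments and $M$ distinct arms. It is told neither $S$, $M$ nor the change points. In the classic rate $\sqrt{KST}$, the factor $K$ is paid at every change. Here it is paid once per distinct arm. A lower bound shows that our rate is optimal up to logarithmic factors, which settles the bandit version of the long-term memory problem of Bousquet and Warmuth. We also show that if rewards may react to the learner, then $\Omega(\sqrt{KST})$ is unavoidable even for $M=2$.

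**Keywords:** Multi-Armed Bandits · Transfer Learning · Non-Stationarity · Long-Term Memory

## 1 Introduction

A multi-armed bandit learner sees only the reward of the arm it plays, so it must pay for exploration. When the environment changes, standard algorithms pay again. With $K$ arms and $S$ stationary stretches, their regret is of order $\sqrt{KST}$ [1,2]. This is wasteful when situations recur, as in a recommender system with a large catalogue and a few returning types of demand.

Hypothesis transfer offers a remedy. Bilaj, Dhouib and Maghsudi [6] weight previously trained source models against a target model in a stationary linear bandit. They seek lower regret when a source is useful and no loss when none is. As future work, they propose a non-stationary version in which the learner's own earlier solutions serve as sources, according to their performance. The learner must then discover the sources, decide which to keep, and notice when one becomes useful again.

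We determine what such reuse can achieve for finitely many arms. Suppose a comparator sequence uses $M$ distinct arms, and uses arm $a$ in $S_a$ separate segments, with $S=\sum_aS_a$. Our main result, Theorem 3, is an algorithm that knows only $K$ and $T$ and has expected regret

$$
\tilde O\Big(\sum_a\sqrt{S_aT}+\sqrt{MKT}\Big)\;\le\;\tilde O\Big(\sqrt{M(S+K)T}\Big) \tag{1}
$$

against all comparators simultaneously. No stationarity, gap or sparsity assumption is made.

The term that grows with the number of changes does not involve $K$. For example, with $S=K$ and constant $M$, the regret falls from $K\sqrt T$ to $\sqrt{KT}$, the cost of one stationary problem. Since $M\le\min(S,K)$, we always have $M(S+K)\le2KS$. Hence there is no negative transfer beyond logarithmic factors. Both forms of (1) are optimal up to logarithmic factors, and the assumption that rewards are fixed in advance is necessary.

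Section 2 reviews earlier work and Section 3 states the problem. Section 4 introduces a weighting scheme that improves a given strategy. Section 5 stacks copies of it to prove (1) and applies the result to transfer. Section 6 gives the lower bounds.

## 2 Related Work

**Long-Term Memory.** With full information, Bousquet and Warmuth [7] showed that the cost of identifying an expert need only be paid once per distinct expert. Zheng et al. [20] took up the bandit case. They observed that the $\Omega(\sqrt{KST})$ lower bound rules out the literal analogue, and they gave a long-term memory bound of order $T^{2/3}$ for sparse losses. We show that a $\sqrt T$ guarantee exists for all bounded losses, with each switch charged $M$ in place of $K$.

**Transfer for Bandits.** Azar et al. [3] transfer between tasks drawn from a finite set of models. The closest work to ours is by Azizi et al. [4], who compete with the best $M$ arms over $N$ tasks of length $n$. Their general bound contains a term $N^{2/3}Mn$, which is linear in the task length. They reach the rate in (1) for stochastic tasks with known boundaries under an identifiability assumption. Khodak et al. [13] treat adversarial tasks with known boundaries. Their bounds involve the entropy of the estimated best arms, or of the true best arms under a gap condition. Our result needs neither boundaries nor such conditions. Low-rank structure across linear tasks is a different assumption, studied in [9,12,14].

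**Unknown Number of Changes.** For piecewise-stationary rewards, $\tilde O(\sqrt{KST})$ is attainable without knowing $S$ [2,19]. The adversarial question is discussed in [11]. It has a negative answer for adaptive adversaries [15] and a positive one for unconstrained linear bandits [17]. Our bound contains this rate for oblivious adversaries as a special case, for which we make no claim of priority.

**Techniques.** We borrow several ideas:

- multiplicative weights that lose almost nothing to a benchmark [10,18];
- dyadic intervals [8] and random tests at several scales [2,19];
- random subsets of arms [21];
- stacked online learners, as in boosting [5] and memory-bounded prediction [16].

## 3 Problem Formulation

Rewards $g_t(a)\in[0,1]$, for $t\le T$ and $a\in[K]$ with $K\ge2$, are fixed before play. In round $t$ the learner picks $a_t$ and observes only $g_t(a_t)$. Random rewards that are independent of the learner's randomization are covered by conditioning on them. The regret against a *comparator* $u\in[K]^T$ is

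$$
R(u)=\mathbb E\sum_{t=1}^T\big(g_t(u_t)-g_t(a_t)\big).
$$

A *segment* of $u$ is a maximal interval on which $u$ is constant. Let $S_a$ count the segments with arm $a$, and put

$$
S=\sum_aS_a,\qquad M=|\{a:S_a>0\}|,\qquad H=\Big(\sum_a\sqrt{S_a}\Big)^2,\qquad \mathcal C(u)=H+MK .
$$

Then $S\le H\le MS$. Our goal is $R(u)=\tilde O(\sqrt{\mathcal C(u)T})$, where $\tilde O$ hides powers of $\log T$.

For the upper bounds we may assume $K\le T$, since otherwise the goal is trivial. By padding with zero rewards, we also take $T$ to be a power of two. We use the constants

$$
\ell=1+\log_2T,\qquad \lambda=6\ell,\qquad \delta=e^{-\lambda},\qquad b=64\lambda\ell^3 .
$$

Note that $2\le\ell\le T$ and $\delta\le(2T)^{-8}$. A *block* of length $L\in\{1,2,4,\dots,T\}$ is an interval $\{(i-1)L+1,\dots,iL\}$. For a sequence $P=(P_t)$ of distributions over arms, let

$$
D_P(t)=\sum_{s\le t}\big(g_s(u_s)-\langle P_s,g_s\rangle\big).
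$$

## 4 Weighted Challengers

Our building block is a *layer*. It receives a baseline distribution $P_t$, tests some arms against it, and outputs a distribution $P'_t$ that moves weight towards the arms that do well. Arms that have won before are tested more often. A layer has a budget $\varepsilon\in\{1,\frac12,\dots,\frac1T\}$ and a share $\rho\in(0,1)$ of the rounds.

### 4.1 Weighting Update Strategy

**Pools and scales.** For each $\phi\in\{1,\frac12,\dots,\frac1T\}$, the layer draws a *pool* $\mathcal A_\phi$ that contains each arm independently with probability $\phi$. Thus $\mathcal A_1=[K]$.

A *scale* is a triple $\sigma=(L,h,\phi)$, where $1\le h\le L\le T$ are powers of two. It looks for arms of $\mathcal A_\phi$ that gain $h$ over the baseline in a block of length $L$. Its parameters are

$$
m=\max(1,\varepsilon h),\qquad \alpha=\min(1,\varepsilon h),\qquad \beta=\frac{h}{8L},\qquad p=\frac{32\lambda L}{h^2}.
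$$

Only scales with $2mp\le\rho/\ell^3$ are used, and we call them *enabled*. This condition does not depend on $\phi$. There are at most $\ell^3$ scales.

**Memory.** Each scale has an urn, which starts with one ball for each arm of its pool. It also has $m$ numbered *slots*. At the start of every block of length $L$, the slots are emptied. Each is then filled independently, with probability $\alpha$, by an arm drawn from the urn with replacement. If the pool is empty, the slots stay empty.

**Labels.** Every round receives an independent random label from a fixed distribution. For each enabled scale $\sigma$ and slot $i$, the layer owns two labels $(\sigma,i,+)$ and $(\sigma,i,-)$, each of probability $p$. An idle label brings the total probability of the layer's labels to $\rho$. All other labels belong to the rest of the algorithm.

**Tests.** Each filled slot runs a test with initial weight $q_i=\delta$. On label $(\sigma,i,+)$, the learner plays the slot's arm if its test is running. In every other round owned by the layer, the learner plays a draw from $P_t$. A running test updates

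$$
q_i\leftarrow q_i\,\big(1\pm\beta g_t(a_t)\big)\qquad\text{on label }(\sigma,i,\pm).
$$

The test *passes* once $q_i\ge\frac12$. It *fails* if $q_i<\delta e^{-8\lambda\ell}$, or if the block ends without a pass. In either case it stops and $q_i$ is frozen.

A block is *won* if some test passes, and *lost* otherwise. At the end of a won block, the urn receives one more ball for the arm in the lowest-numbered passing slot. Let $Y_\sigma(t)$ count the won blocks completed by the end of round $t$. The layer's *score* is

$$
\Pi(t)=\sum_\sigma h_\sigma Y_\sigma(t).
$$

**Output.** The current block of a scale is *open* until the weights of its filled slots first sum to at least $\frac12$. Its tests continue after it closes. With $e_a$ the point mass on $a$, the output is

$$
P'_t=P_t+\frac1{\ell^3}\sum_{\sigma\text{ open}}\ \sum_{i\text{ running}}q_i\,\big(e_{\mathrm{arm}(i)}-P_t\big). \tag{2}
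$$

This is a convex combination, because the weights in an open block sum to less than $\frac12$.

### 4.2 Analysis

An action drawn from a distribution in round $t$ is generated with a fresh uniform variable $\xi_t$. The random numbers with which a layer draws its pools and fills its slots are its *private randomness*. A baseline is *admissible* if it meets two conditions:

- $P_t$ is known before the label of round $t$ is drawn.
- $P_t$ is a function of the labels, the variables $\xi_s$ and the private randomness of other layers.

All theorems are proved in the appendix.

**Theorem 1.** *Consider a layer with an admissible baseline $P$, a comparator $u$, a number $\mathcal C\ge\mathcal C(u)$ and a stopping time $\tau\le T$.*

*(a) The expected reward collected in the layer's rounds up to $\tau$ is at least*
$$\rho\,\mathbb E\sum_{t\le\tau}\langle P_t,g_t\rangle-2b\ell\varepsilon T .$$

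*(b) The output satisfies*
$$\mathbb E D_{P'}(\tau)\le\mathbb E D_P(\tau)-\frac8b\,\mathbb E\Pi(\tau)+T^2\delta .$$

*(c) With probability at least $1-1/T$, for all $t\le T$,*
$$D_P(t)\le8\ell\Big(\Pi(t)+\frac{b\varepsilon T}{\rho}\Big)+\frac{b\,\mathcal C}{2\varepsilon}.$$

*(d) Let $\rho=\frac14$, $K\le\varepsilon^2T\le\mathcal C\le T$ and $\Gamma\ge b$. With probability at least $1-1/T$, every $t$ with $\Pi(t)\le\Gamma\varepsilon T$ satisfies*
$$D_P(t)\le304\,\ell^2\,\Gamma\sqrt{\mathcal CT}.$$

Part (a) bounds the cost of testing. By (c), a baseline with large regret produces a large score. By (b), a large score produces an improvement. Part (d) shows that a small score certifies near-optimal regret, even when $\varepsilon$ is too small for the comparator.

The saving comes from the urn. An arm that would often pass its test multiplies its number of balls, and this can go on only logarithmically many times. So it is overlooked in at most $\tilde O(K+Y_\sigma)$ draws, however many segments its good periods are spread over.

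## 5 Weighted Challengers with Multiple Layers

One layer removes a polylogarithmically small fraction of the excess regret, so we stack many. The lower layers have poor baselines and therefore receive few rounds. Put

$$
\kappa=\frac1{b\ell},\qquad J=2b\ell^2,\qquad \rho_j\propto\Big(1+\frac\kappa2\Big)^j\quad\text{with}\quad\sum_{j=1}^J\rho_j=\frac12 .
$$

The procedure $\mathrm{Stack}(\varepsilon)$ has three parts. All its layers have budget $\varepsilon$ and disjoint labels.

1. Let $P^0$ be uniform. For $j=1,\dots,J$, layer $j$ has share $\rho_j$, baseline $P^{j-1}$ and output $P^j$.
2. A *top layer* has share $\frac14$ and baseline $\bar P=2\sum_{j=1}^J\rho_jP^{j-1}$. Its score is denoted by $\Pi_{\rm top}$.
3. One remaining label has probability $\frac14$. On it, the learner plays a draw from the top layer's output.

Each layer learns only from its own rounds, and the label probabilities are deterministic. Hence all baselines are admissible.

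**Theorem 2.** *For every comparator $u$, every $\mathcal C\ge\mathcal C(u)$ and every stopping time $\tau\le T$, the procedure $\mathrm{Stack}(\varepsilon)$ satisfies*

$$
\mathbb E\sum_{t\le\tau}\big(g_t(u_t)-g_t(a_t)\big)\le\frac{b\,\mathcal C}{\varepsilon}+102\,b^2\ell^3\varepsilon T-\frac2b\,\mathbb E\Pi_{\rm top}(\tau).
$$

If $\mathcal C$ is known, the choice $\varepsilon\approx\sqrt{\mathcal C/T}$ gives (1). The negative term lets us do without this knowledge. We double the budget only after the top layer has earned enough to pay for the increase.

> **Algorithm 1: Weighted Challengers**
>
> Set $\Gamma=103\,b^3\ell^3$. Let $\varepsilon$ be the smallest power of two with $\varepsilon\ge\sqrt{K/T}$.
>
> Until $T$ rounds have been played:
>
> 1. Start a fresh copy of $\mathrm{Stack}(\varepsilon)$, with its own clock and horizon $T$.
> 2. Run it until the end of the first round in which $\Pi_{\rm top}\ge\Gamma\varepsilon T$.
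> 3. Double $\varepsilon$.

A score never exceeds $\ell^3T$, so $\varepsilon$ never exceeds $1$. The algorithm uses polynomially many arithmetic operations in $K$ and $T$.

**Theorem 3 (main result).** *There is an absolute constant $C$ such that, for every reward sequence fixed in advance and every comparator $u$, Algorithm 1 satisfies*

$$
R(u)\le C\ell^{18}\sqrt{(H+MK)\,T}\le C\ell^{18}\sqrt{M(S+K)\,T}.
$$

### 5.1 Consequences for Transfer

Consider linear rewards $\mathbf x^\top\boldsymbol\theta_t+\text{noise}$ as in [6], now with a parameter that changes at unknown times. Assume that contexts and parameters are fixed in advance, that $\|\mathbf x\|\le1$, and that mean rewards lie in $[-1,1]$. The noise is $1$-subgaussian and independent across rounds.

Clipping rewards at $\pm(1+\sqrt{2\ln 2T})$ changes each mean by at most $1/T$. After rescaling, Theorem 3 applies at the cost of another logarithmic factor. It gives the first two statements below, and the third needs no linear model.

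**Recurring parameters.** Suppose there are $K$ fixed context vectors, and $\boldsymbol\theta_t$ takes $M$ unknown values over $S$ stretches. Fix one optimal arm for each value. The pseudo-regret against the best arm of every round is then $\tilde O(\sqrt{M(S+K)T})$.

**A library of sources.** Suppose contexts vary with time and $K$ source parameters are given. Treat the greedy policy of each source as an arm. If source $u_t$ is within distance $U_t$ of $\boldsymbol\theta_t$, its policy loses at most $2U_t$ in round $t$. For every schedule $u$, the pseudo-regret is therefore at most

$$
\tilde O\big(\sqrt{M(S+K)T}\big)+2\sum_tU_t .
$$

**Sequences of tasks.** Consider $N$ tasks of length $n$ with arbitrary rewards in $[0,1]$. Choose one arm per task, using $M$ arms in all, with arm $a$ chosen in a fraction $f_a$ of the tasks. The average regret per task against this choice is

$$
\tilde O\Big(\sqrt n\sum_a\sqrt{f_a}+\sqrt{MKn/N}\Big).
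$$

## 6 Lower Bounds

Let $S_{(1)}(u)\ge S_{(2)}(u)\ge\cdots$ denote the sorted segment counts of $u$. The next theorem repeats the standard construction of [1] over several periods.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every learner.*

*(a) Let $2\le M\le\min(S,K)$ and $M(S+K)\le T$. There is a Bernoulli bandit whose mean vector takes at most $M$ values over at most $S$ stretches, on which the expected regret against the optimal arms is at least $c\sqrt{M(S+K)T}$.*

*(b) Let $u$ use $M$ arms, with $\mathcal C(u)\le T$. There are a reward sequence and a comparator $u'$ with $S_{(i)}(u')\le S_{(i)}(u)$ for all $i$, such that $R(u')\ge c\sqrt{\mathcal C(u)T}/\ln(eM)$.*

So even a learner that is told the sorted segment counts can improve on Theorem 3 only by logarithmic factors.

An *adaptive* adversary may choose $g_t$ using the actions and observed rewards of earlier rounds. Against such an adversary, memory does not improve the worst-case rate.

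**Theorem 5.** *Let $KS\le T$. For every learner there are an adaptive adversary and a fixed comparator $u$, with at most two arms and at most $S$ segments, such that $R(u)\ge\sqrt{KST}/16$.*

Exp3.S, tuned with $S$, matches this bound up to a logarithmic factor [1].

## 7 Discussion and Outlook

When rewards are fixed in advance, the minimax regret with long-term memory is $\sqrt{M(S+K)T}$ up to logarithmic factors, as long as this is at most $T$. It is attained without knowing $M$ or $S$. Against adaptive adversaries the rate is $\sqrt{KST}$ already for two recurring arms.

Our constants and logarithmic factors are large and have not been optimized. Algorithm 1 establishes the rate and is not meant for use as it stands. The guarantee holds in expectation, and we do not know a high-probability version. We also make no use of linear structure among the arms. For recurring linear parameters and very large action sets, one would like to replace $K$ in the term $\sqrt{MKT}$ by a polynomial in the dimension. We do not prove such a bound.

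## Appendix A: Proof of Theorem 1

Write $r_t(a)=g_t(a)-\langle P_t,g_t\rangle$ and $r(I,a)=\sum_{t\in I}r_t(a)$. Let $\mathbb E_t$ condition on everything determined before the label of round $t$. At every scale, $\alpha m=\varepsilon h$ and $\beta p=4\lambda/h$.

For a slot $(\sigma,i)$ and any arm $a$, whether or not it occupies the slot, define

$$
z_t(a)=\begin{cases}g_t(a)&\text{on label }(\sigma,i,+),\\-g_t(a_t)&\text{on label }(\sigma,i,-),\\0&\text{otherwise.}\end{cases}
$$

On label $(\sigma,i,-)$ the action is always drawn from $P_t$. Therefore

$$
\mathbb E_tz_t(a)=p\,r_t(a),\qquad\mathbb E_tz_t(a)^2\le2p. \tag{3}
$$

A running test of $a$ multiplies its weight by $1+\beta z_t(a)$.

**Lemma 1.** *Let $X_s\in[0,1]$ be a finite adapted sequence with conditional means $\mu_s$. Each of the inequalities*

$$
\sum\mu_s\le2\Big(\sum X_s+\lambda\Big),\qquad\sum X_s\le2\sum\mu_s+\lambda
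$$

*fails with probability at most $\delta$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp\sum(\mu_s/2-X_s)$ and $\exp\sum(X_s-2\mu_s)$ have mean at most one. Apply Markov's inequality. ∎

### Part (a)

The conditional expected reward from the layer's labels in round $t$ is

$$
\rho\langle P_t,g_t\rangle+\sum_{\text{running tests}}p\,r_t(\mathrm{arm}(i)).
$$

Consider one test, of an arm $a$, and sum over the rounds $t\le\tau$ in which it runs. Its final weight $q$ is at least $\frac78\delta e^{-8\lambda\ell}$. Hence

$$
\beta\sum z_t(a)\ge\sum\ln(1+\beta z_t(a))=\ln(q/\delta)\ge-9\lambda\ell .
$$

The expected number of tests at a scale is at most $\varepsilon hT/L$. By (3) and optional stopping, the tests of that scale contribute at least

$$
-\frac{\varepsilon hT}{L}\cdot\frac{9\lambda\ell}{\beta}=-72\lambda\ell\varepsilon T
$$

in expectation. There are at most $\ell^3$ scales, and $72\lambda\ell^4\le2b\ell$. ∎

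### Part (b)

Fix a scale and a block that starts by time $\tau$. Let $W$ be the sum of its weights, stopped when the block closes, when it ends, or at $\tau$, whichever comes first. By (3), the conditional expected increment of $W$ in an open round is

$$
\frac{4\lambda}{h}\sum_{i\text{ running}}q_i\,r_t(\mathrm{arm}(i)).
$$

Comparing with (2) gives

$$
\mathbb E\big[D_P(\tau)-D_{P'}(\tau)\big]=\sum_\sigma\frac{h_\sigma}{4\lambda\ell^3}\,\mathbb E\sum_{\text{blocks}}\big(W_{\rm end}-W_{\rm start}\big).
$$

We always have $W_{\rm end}\ge0$. A won block completed by $\tau$ has closed, so for it $W_{\rm end}\ge\frac12$. The end values thus contribute at least $\mathbb E\Pi(\tau)/(8\lambda\ell^3)=8\,\mathbb E\Pi(\tau)/b$.

Since $W_{\rm start}\le m\delta\le T\delta$ and $hT/L\le T$, the start values cost at most $T^2\delta$. ∎

### Two lemmas for parts (c) and (d)

Call a block $B$ *$h$-good for $a$* if $r(B,a)\ge h$ and every prefix $B'$ of $B$ has $r(B',a)\ge-2(\ell-2)h$.

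**Lemma 2.** *With probability at least $1-2T^5\delta$, the following holds for every enabled scale $\sigma=(L,h,\phi)$, every $a\in\mathcal A_\phi$ and every $t$. If $F$ lost blocks of $\sigma$ inside $[1,t]$ are $h$-good for $a$, then*

$$
\varepsilon hF\le4\lambda\big(|\mathcal A_\phi|+Y_\sigma(t)\big). \tag{4}
$$

*Proof.* Let $\mathcal G$ be generated by all labels, all $\xi_t$ and the private randomness of the other layers. For a block $B$ and a slot $i$, let $\chi_{B,i}(a)$ indicate that a test of $a$ in that slot would pass. It is a function of $(z_t(a))_{t\in B}$. The rewards are fixed and the baseline is admissible, so $\chi_{B,i}(a)$ is $\mathcal G$-measurable.

*Step 1: a test in a good block would pass.* For $|x|\le\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. By (3),

$$
\mathbb E_t(1+\beta z_t(a))^{-1}\le\exp\big(-\beta p\,r_t(a)+4\beta^2p\big).
$$

Note that $4\beta^2pL=2\lambda$. By Ville's maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ every prefix $B'$ of $B$ satisfies

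$$
\sum_{t\in B'}\ln(1+\beta z_t(a))\ge\frac{4\lambda}{h}\,r(B',a)-3\lambda .
$$

Suppose $B$ is $h$-good for $a$. Then the right side always exceeds $-8\lambda\ell$, so the test does not fail early. For $B'=B$ it is at least $\lambda$, so the weight reaches $\frac12$. Hence $\chi_{B,i}(a)=1$.

Each scale has at most $T$ pairs $(B,i)$. A union bound over scales, pairs and arms costs at most $\ell^3TK\delta\le T^5\delta$.

*Step 2: the urn.* Condition on $\mathcal G$ and the pools. The values $\chi$ are now deterministic, while the random numbers that fill the slots keep their law. Fix $\sigma$ and $a\in\mathcal A_\phi$, and reveal the slots in the lexicographic order of $(B,i)$.

Call a slot *live* if no earlier slot of the same block passes. This is known before the slot is revealed. Let $w_B$ be the number of balls of $a$ at the start of $B$, and let $Z_B$ be the total number of balls. Put

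$$
X_{B,i}=\frac1{w_B}\,\mathbf 1\{\text{the slot is live, is filled with }a,\text{ and passes}\}.
$$

The slot is filled with $a$ with probability $\alpha w_B/Z_B$. So the conditional mean of $X_{B,i}$ is

$$
\mu_{B,i}=\mathbf 1\{\text{the slot is live}\}\,\frac{\alpha\,\chi_{B,i}(a)}{Z_B}.
$$

At most one $X_{B,i}$ per block is nonzero, and in that case $a$ gains a ball. Hence $\sum X_{B,i}\le\sum_{w\le T}1/w\le\ell$. By Lemma 1, $\sum\mu_{B,i}\le4\lambda$ with probability at least $1-\delta$. A union bound over $\sigma$ and $a$ costs at most $T^4\delta$.

Finally, in a lost block all $m$ slots are live. If the block lies in $[1,t]$ and is $h$-good for $a$, then by Step 1 it contributes

$$
\frac{\alpha m}{Z_B}\ge\frac{\varepsilon h}{|\mathcal A_\phi|+Y_\sigma(t)}
$$

to $\sum\mu_{B,i}$. This proves (4). ∎

We next locate good blocks in the comparator's segments. Fix $t$, and let $I$ be a segment of $(u_1,\dots,u_t)$ with arm $a$. Among the blocks contained in $I$, let $B_I$ maximize $r(\cdot,a)$, breaking ties in a fixed way. Call the maximum $h^*$. Since $I$ is a disjoint union of at most $2\ell$ blocks,

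$$
r(I,a)\le2\ell\max(h^*,0).
$$

If $h^*\ge1$, let $h_I$ be the power of two with $h_I\le h^*<2h_I$. Then $h_I\le|B_I|$ and $r(I,a)\le4\ell h_I$. Every proper suffix of $B_I$ is a union of at most $\ell-1$ blocks. So every nonempty prefix has sum at least $h^*-(\ell-1)h^*\ge-2(\ell-2)h_I$. Thus $B_I$ is $h_I$-good for $a$.

Call $I$ *large* if $h^*\ge1$ and the scales $(|B_I|,h_I,\cdot)$ are enabled. A scale that is not enabled has $bmL/h^2>\rho$, which means $h<\sqrt{bL/\rho}$ or $h<b\varepsilon L/\rho$. So a segment that is not large satisfies

$$
r(I,a)\le4\ell\Big(\sqrt{b|I|/\rho}+b\varepsilon|I|/\rho\Big).
$$

This includes the case $h^*<1$.

Let $G_a(t)$ be the sum of $h_I$ over the large segments with arm $a$. It is $\mathcal G$-measurable. Summing over segments and using the Cauchy–Schwarz inequality, we obtain

$$
D_P(t)\le4\ell\Big(\sum_aG_a(t)+\sqrt{\frac{bST}\rho}+\frac{b\varepsilon T}\rho\Big). \tag{5}
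$$

From here on, sums over $a$ range over the $M$ arms used by $u$.

**Lemma 3.** *On the event of Lemma 2, for all $t$ and $\phi$,*

$$
\sum_{a\in\mathcal A_\phi}\Big(G_a(t)-\sqrt{\frac{8\lambda S_a\Pi(t)}\varepsilon}-\frac{8\lambda\ell^2|\mathcal A_\phi|}\varepsilon\Big)_+\le\Pi(t). \tag{6}
$$

*Proof.* View each large segment $I$ as the block $B_I$ of the scale $(|B_I|,h_I,\phi)$. Different segments give disjoint blocks. So the segments whose blocks are won contribute at most $\Pi(t)$ in total, over all arms.

Fix $a\in\mathcal A_\phi$. Let $F_\sigma$ count its large segments whose blocks are lost blocks of $\sigma$, so that $\sum_\sigma F_\sigma\le S_a$. There are two cases.

- If $Y_\sigma(t)\le|\mathcal A_\phi|$, then (4) gives $h_\sigma F_\sigma\le8\lambda|\mathcal A_\phi|/\varepsilon$.
- Otherwise (4) gives $h_\sigma F_\sigma\le8\lambda Y_\sigma(t)/\varepsilon$. Multiplying by $h_\sigma F_\sigma$ and taking square roots yields $h_\sigma F_\sigma\le\sqrt{8\lambda F_\sigma h_\sigma Y_\sigma(t)/\varepsilon}$.

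At most $\ell^2$ scales share the value $\phi$. By the Cauchy–Schwarz inequality, $\sum_\sigma h_\sigma F_\sigma$ is at most the sum of the two terms subtracted in (6). What remains of $G_a(t)$ comes from won blocks. ∎

### Part (c)

The event of Lemma 2 fails with probability at most $2T^5\delta\le1/T$. On that event, (6) with $\phi=1$ gives

$$
\sum_aG_a(t)\le\Pi(t)+\sqrt{\frac{8\lambda H\Pi(t)}\varepsilon}+\frac{8\lambda\ell^2MK}\varepsilon\le2\Pi(t)+\frac{2\lambda H+8\lambda\ell^2MK}\varepsilon .
$$

Since $S\le H$, we also have $\sqrt{bST/\rho}\le b\varepsilon T/\rho+H/(4\varepsilon)$. Substituting both into (5) gives

$$
D_P(t)\le8\ell\Big(\Pi(t)+\frac{b\varepsilon T}\rho\Big)+\frac{32\lambda\ell^3\,\mathcal C}\varepsilon ,
$$

and $32\lambda\ell^3=b/2$. ∎

### Part (d)

Put $V=\sqrt{\mathcal CT}$ and $\Pi^*=\Gamma\varepsilon T$. Let $\phi$ be the power of two with $\varepsilon T/(2V)<\phi\le\varepsilon T/V$. The hypotheses give $1/T\le\phi\le1$. Define the $\mathcal G$-measurable quantities

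$$
x_a(t)=\Big(G_a(t)-\sqrt{\frac{8\lambda S_a\Pi^*}\varepsilon}-\frac{8\lambda\ell^2(2\phi K+\lambda)}\varepsilon\Big)_+,\qquad\tilde x_a(t)=\min\Big(1,\frac{x_a(t)}{2\Pi^*}\Big).
$$

The pool $\mathcal A_\phi$ is independent of $\mathcal G$. By Lemma 1, except with probability $(T+1)\delta$, we have $|\mathcal A_\phi|\le2\phi K+\lambda$ and

$$
\phi\sum_a\tilde x_a(t)\le2\Big(\sum_{a\in\mathcal A_\phi}\tilde x_a(t)+\lambda\Big)\qquad\text{for all }t. \tag{7}
$$

Intersect this event with that of Lemma 2. The total failure probability is at most $1/T$.

Let $\Pi(t)\le\Pi^*$. Applying (6) to the full pool and using $K\le\varepsilon^2T$, we get

$$
x_a(t)\le\Pi^*+8\lambda\ell^2K/\varepsilon\le2\Pi^*.
$$

So the truncation in $\tilde x_a(t)$ has no effect. Applying (6) to $\mathcal A_\phi$ gives $\sum_{a\in\mathcal A_\phi}x_a(t)\le\Pi^*$. Then (7) yields

$$
\sum_ax_a(t)\le\frac{(2+4\lambda)\Pi^*}{\phi}\le12\lambda\Gamma V .
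$$

By the definition of $x_a(t)$,

$$
\sum_aG_a(t)\le12\lambda\Gamma V+\sqrt{8\lambda\Gamma HT}+\frac{16\lambda\ell^2MK\phi}\varepsilon+\frac{8\lambda^2\ell^2M}\varepsilon .
$$

Each of the last three terms is at most $\Gamma V$. This follows from $\Gamma\ge b$, from $MK\phi/\varepsilon\le\mathcal CT/V=V$, and from $M/\varepsilon\le M\sqrt{T/K}\le V$.

The remaining terms in (5) satisfy $\sqrt{4bST}+4b\varepsilon T\le5\Gamma V$. Altogether,

$$
D_P(t)\le4\ell(12\lambda+8)\Gamma V\le304\,\ell^2\Gamma V. \qquad∎
$$

## Appendix B: Proof of Theorem 2

Let $d_j=\mathbb ED_{P^j}(\tau)$, and let $\Pi_j$ be the score of layer $j$. Put $U=8\ell b\varepsilon T$ and $Q=b\,\mathcal C/\varepsilon$.

Since $D_{P^{j-1}}\le T$ always, Theorem 1(c) gives

$$
8\ell\,\mathbb E\Pi_j(\tau)\ge d_{j-1}-\frac U{\rho_j}-\frac Q2-1 .
$$

Insert this in Theorem 1(b). We have $8/b=8\ell\kappa$, $T^2\delta\le\kappa$ and $Q\ge4$, so

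$$
d_j\le(1-\kappa)\,d_{j-1}+\kappa\Big(Q+\frac U{\rho_j}\Big). \tag{8}
$$

We claim that $d_{j-1}\le Q+3U/\rho_j$ for $1\le j\le J$. Since $1+x\ge2^x$ on $[0,1]$,

$$
\rho_1\le2^{-(J-1)\kappa/2}\le2^{-(\ell-1)}=1/T.
$$

So the claim holds for $j=1$, as $d_0\le T$ and $U\ge1$. If it holds for some $j<J$, then (8) gives

$$
d_j\le Q+\frac{(3-2\kappa)U}{\rho_j}=Q+\frac{(3-2\kappa)(1+\kappa/2)\,U}{\rho_{j+1}}\le Q+\frac{3U}{\rho_{j+1}} .
$$

This proves the claim. Consequently,

$$
\bar d:=\mathbb ED_{\bar P}(\tau)=2\sum_{j=1}^J\rho_jd_{j-1}\le Q+6JU=\frac{b\,\mathcal C}\varepsilon+96\,b^2\ell^3\varepsilon T. \tag{9}
$$

Now split the actual regret according to the labels, using Theorem 1(a). Apart from the cost of tests:

- the first $J$ layers contribute $\sum_j\rho_jd_{j-1}=\bar d/2$;
- the top layer contributes $\bar d/4$;
- the last label contributes at most $\frac14\big(\bar d-\frac8b\mathbb E\Pi_{\rm top}(\tau)+T^2\delta\big)$, by Theorem 1(b).

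All tests together cost at most $2(J+1)b\ell\varepsilon T\le5b^2\ell^3\varepsilon T$. Hence

$$
\mathbb E\sum_{t\le\tau}\big(g_t(u_t)-g_t(a_t)\big)\le\bar d+6b^2\ell^3\varepsilon T-\frac2b\,\mathbb E\Pi_{\rm top}(\tau). \tag{10}
$$

Combining (9) and (10) proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal C=\mathcal C(u)$ and $V=\sqrt{\mathcal CT}$. We may assume $\mathcal C\le T$, since otherwise $R(u)\le T\le V$. Note also that $\mathcal C\ge K$.

Call the successive runs of Stack *epochs*, with budgets $\varepsilon_e=2^e\varepsilon_0$. Condition on the history at the start of an epoch. Extend the remaining rewards to length $T$ by zeros, and extend the remaining comparator by repeating its last arm. The resulting comparator has complexity at most $\mathcal C$. The epoch is a run of $\mathrm{Stack}(\varepsilon_e)$ on this fixed sequence, cut at a stopping time $\tau$. So Theorems 1 and 2 apply conditionally.

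**Epochs with $\varepsilon_eT<V$.** There are at most $\ell$ of these. The stopping rule gives $\Pi_{\rm top}(\tau-1)<\Gamma\varepsilon_eT$. Apply Theorem 1(d) to the top layer, adding $1$ for the last round and $1$ for the failure event:

$$
\bar d\le304\,\ell^2\Gamma V+2 .
$$

By (10), each such epoch has expected regret $O(\ell^2\Gamma V)$.

**Epochs with $\varepsilon_eT\ge V$.** Put $A=103\,b^2\ell^3$, so that $\Gamma=bA$. Let $\pi_e$ be the probability that epoch $e$ starts. Here $b\,\mathcal C/\varepsilon_e\le b\varepsilon_eT$. Moreover, epoch $e+1$ starts only if $\Pi_{\rm top}(\tau)\ge\Gamma\varepsilon_eT$. By Theorem 2, the expected regret of epoch $e$ is at most

$$
\pi_eA\varepsilon_eT-\pi_{e+1}\cdot2A\varepsilon_eT=AT\,(\pi_e\varepsilon_e-\pi_{e+1}\varepsilon_{e+1}).
$$

These terms telescope. Their sum is at most $AT\varepsilon_{e^*}$, where $e^*$ is the first index with $\varepsilon_{e^*}T\ge V$. We have $\varepsilon_{e^*}T\le2V$. For $e^*>0$ this follows from minimality, and for $e^*=0$ it follows from $\varepsilon_0T<2\sqrt{KT}$.

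In total $R(u)=O(\ell^3\Gamma V)$, and $\Gamma=O(\ell^{15})$. The second inequality of the theorem follows from $H\le MS$. ∎

## Appendix D: Proof of Theorem 4

We use the following fact from the proof of [1, Theorem 5.1]. Let $n\ge k\ge2$ and $\Delta=\frac14\sqrt{k/n}$. Among $k$ Bernoulli arms, give a uniformly random *good* arm the mean $\frac12+\Delta$ and the others the mean $\frac12$. Over $n$ rounds, every learner has expected regret at least $\Delta n/5=\sqrt{kn}/20$ against the good arm.

Additional arms with reward zero do not help the learner. A pull of such an arm can be replaced by a pull of any other arm whose outcome is ignored.

For $2\le k\le K$ and $kN\le T$, concatenate $N$ independent copies of this instance, with $n=\lfloor T/N\rfloor$. Leftover rounds extend the last copy. The fact applies to each copy conditionally on the past. So the expected regret against the good arms is at least

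$$
N\Delta n/5\ge\frac1{20}\sqrt{kNT/2}.
$$

**(a)** The mean vector takes at most $\min(k,N)$ values. The choices $(k,N)=(K,M)$ and $(k,N)=(M,S)$ give $\Omega(\sqrt{MKT})$ and $\Omega(\sqrt{MST})$ respectively. Take the larger one, and fix good arms for which the regret is at least its average.

**(b)** Now give all arms zero reward in the leftover rounds. Fix a quota $s$ with $N-1\le ks/10$. In each copy, let $u'$ play the good arm, unless that arm has already been good $s$ times. In that case $u'$ keeps its previous arm. It also keeps its arm in the leftover rounds. Then $u'$ uses at most $\min(k,N)$ arms, each in at most $s$ segments.

By Markov's inequality, the exception occurs in a given copy with probability at most $(N-1)/(ks)\le\frac1{10}$. It costs the comparator at most $\Delta n$. So the expected regret against $u'$ is at least $N\Delta n/10=\Omega(\sqrt{kNT})$. We make two choices.

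- With $k=K$, $s=1$ and $N=\lceil M/10\rceil$, we get $\Omega(\sqrt{MKT})$.
- For $2\le i\le M$, take $k=i$, $s=S_{(i)}(u)$ and $N=\lceil is/10\rceil$. Then $kN\le i^2s\le H\le T$, and we get $\Omega\big(i\sqrt{S_{(i)}T}\big)$.

In both cases the sorted counts of $u'$ are dominated by those of $u$.

If $M=1$, then $H=1$ and the first choice suffices. If $M\ge2$, then $S_{(1)}\le1+\sum_{i\ge2}S_{(i)}$, because segments of the same arm are not adjacent. Therefore

$$
\sqrt H\le3\sum_{i=2}^M\sqrt{S_{(i)}}\le3\ln M\cdot\max_{2\le i\le M}i\sqrt{S_{(i)}} .
$$

The best of the choices gives the claimed bound on average. Hence it holds for some fixed reward sequence and comparator. ∎

## Appendix E: Proof of Theorem 5

Use $S$ periods of length $n=\lfloor T/S\rfloor\ge K$, with zero rewards in any leftover rounds. Put $\Delta=\frac12\sqrt{K/n}\le\frac12$. Draw an arm $a^*$ uniformly,ix any other arm $a^\circ$, and draw an independent uniform sign $s\in\{\pm1\}$ for each period. The comparator plays $a^*$ when $s=1$ and $a^\circ$ otherwise.

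The adversary keeps a number $x$, which it resets to $0$ at the start of each period. Arm $a^*$ gives a Bernoulli reward with mean

$$
\tfrac12\big(1+\Delta(s-x)\big),
$$

and all other arms give fair coins. When the learner pulls $a^*$ and receives $(1+y)/2$ with $y\in\{\pm1\}$, the adversary updates

$$
x\leftarrow x+\Delta y(1-x^2).
$$

We show by induction that $x$ is the conditional mean of $s$ given $a^*$ and the learner's history. Suppose this holds before a round. Then $|x|\le1$, so the Bernoulli mean is valid. A pull of another arm reveals nothing about $s$. A pull of $a^*$ has likelihood $\frac12(1+y\Delta(s-x))$, whose average over $s$ is $\frac12$. By Bayes' rule, the new conditional mean is

$$
\mathbb E\big[s\,(1+y\Delta(s-x))\big]=x+y\Delta(1-x^2),
$$

where the expectation is over the current conditional law of $s$. This completes the induction.

Thus, given $a^*$ and the history, every observed reward within the periods is a fair coin. The learner earns $\frac12$ per round in expectation, and its history is independent of $a^*$. It therefore pulls $a^*$ on average $n/K$ times per period.

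Within a period, $x$ is a martingale. It moves only when $a^*$ is pulled, and then by at most $\Delta$. Hence $\mathbb Ex^2\le\Delta^2n/K=\frac14$ at all times. The comparator's expected advantage in each round is

$$
\mathbb E\Big[\frac{1+x}2\cdot\frac{\Delta(1-x)}2\Big]=\frac\Delta4\,(1-\mathbb Ex^2)\ge\frac{3\Delta}{16}.
$$

Since $n\ge T/(2S)$, the total expected regret is at least $\frac3{32}S\sqrt{Kn}\ge\sqrt{KST}/16$. Some fixed choice of $a^*$ and of the signs attains at least this average. That choice determines the adversary and the comparator. ∎
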